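\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Rq}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}

\title[]{The optimal number of samples for log-concave random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We find the sharp constant in Youssef's covariance estimation problem for wide isotropic log-concave $n\times m$ matrices. If $n\to\infty$, $m/n\to\infty$ and $\varepsilon^2=o(n/(m\log^8 n))$, the number of samples needed in the worst case to reach relative error $\varepsilon$ in operator norm is $(8+o(1))\,n/(m\varepsilon^2)$. This is twice what the empirical mean needs for Gaussian matrices. The lower bound applies to every estimator and every $\varepsilon$, and comes from a density proportional to $\exp(-\text{nuclear norm})$. The upper bound rests on a thin-shell inequality, $\E\|AA^t-I_n\|_{\HS}^2\leqslant(2+O(n^{-1/2}))\,n^2/m$, which holds for all isotropic log-concave matrices and in which the constant $2$ is optimal.
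\end{abstract}

\section{Introduction}

The number of samples required to estimate the covariance of a log-concave vector of $\R^n$ is well understood. Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} showed that $Cn/\varepsilon^2$ samples give accuracy $\varepsilon$, and Srivastava and Vershynin \cite{SV} obtained the linear dependence on $n$ for a larger class of laws. Even the constant is known. Chafa\"i and Tikhomirov \cite{CT} proved that, when the sample size is proportional to $n$, the extreme eigenvalues of the empirical covariance of an isotropic log-concave vector have the same limits as in the Gaussian case. In this sense no log-concave vector is harder than a Gaussian one.

Youssef \cite{Y} replaced the vector by a matrix and introduced the following class.

\begin{defi}
An $n\times m$ random matrix $A$ is isotropic log-concave if the $nm$ entries of $\sqrt m\,A$ form a log-concave random vector with mean zero and identity covariance.
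\end{defi}

Such a matrix satisfies $\E AA^t=I_n$, and neither its rows nor its columns need be independent. It is proved in \cite[Section 8]{Y} that if $m\geqslant C\varepsilon^{-6}\log^2(Cn/\varepsilon)$, then $N=96\,n/\varepsilon^2$ independent copies of $A$ satisfy
$$
\Big\|\frac1N\sum_{i=1}^NA_iA_i^t-I_n\Big\|\leqslant\varepsilon
$$
with high probability, where $\|\cdot\|$ is the operator norm. For a Gaussian matrix the left-hand side is asymptotic to $\sqrt{4n/(mN)}$ when $n$ and $mN/n$ are large, so $4n/(m\varepsilon^2)$ copies are enough.

We ask how far the bound of \cite{Y} can be lowered, by any method of estimation. Suppose that one observes $\Sigma^{1/2}A_1,\dots,\Sigma^{1/2}A_N$, where $\Sigma$ is an unknown positive definite matrix. Let $N(n,m,\varepsilon)$ be the least $N$ for which some measurable function $\widehat\Sigma$ of the observations satisfies
$$
\E\|\widehat\Sigma-\Sigma\|\leqslant\varepsilon\|\Sigma\|
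$$
for every $\Sigma$ and every isotropic log-concave $n\times m$ matrix $A$. For wide matrices the Gaussian benchmark cannot be reached, and the loss is exactly a factor two.

\begin{theo}\label{main}
Let $m$ and $\varepsilon>0$ depend on $n$, and let $n\to\infty$.
\begin{enumerate}
\item If $m/n\to\infty$, then
$$N(n,m,\varepsilon)\geqslant(8-o(1))\frac{n}{m\varepsilon^2}.$$
This remains true when the law of $A$ is known and has density proportional to $\exp(-\lambda\Tr(AA^t)^{1/2})$.
\item If $\varepsilon^2=o\big(\frac{n}{(n+m)\log^8n}\big)$, then
$$N(n,m,\varepsilon)\leqslant(8+o(1))\frac{n}{m\varepsilon^2},$$
and the empirical mean achieves this bound.
\end{enumerate}
Under both assumptions, $N(n,m,\varepsilon)=(8+o(1))\,n/(m\varepsilon^2)$.
\end{theo}

We call the law in (1), with $\lambda$ chosen to make it isotropic, the \emph{nuclear ensemble}. It belongs to the family of examples considered in \cite[Section 8.2]{Y}. It is extremal among all isotropic log-concave matrices, invariant or not, because of the following inequality. Here and below, $C$ and $c$ are positive universal constants whose values may vary.

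\begin{theo}\label{thin}
Let $A$ be an $n\times m$ isotropic log-concave matrix and $P$ an orthogonal projection of $\R^n$ of rank $k\geqslant1$. Then
$$
\E\|P(AA^t-I_n)\|_{\HS}^2\leqslant\Big(2+\frac C{\sqrt k}\Big)\frac{kn}{m}.
$$
For the nuclear ensemble with $m\geqslant8n$, the left-hand side is at least $\big(2-C(n/m)^{1/3}\big)kn/m$.
\end{theo}

The closest earlier results are the sharp thin-shell inequality of Chen and Klartag \cite{CK} and its extension to quadratic forms by Letwin \cite{L}. The latter bounds the left-hand side by $4k(n+1)/m$, with equality when $n=1$ and the entries are independent centered exponentials. The Gaussian value is $k(n+1)/m$. Theorem~\ref{thin} says that in large dimension the sharp scalar constant is halved, and no more. If one combines Letwin's inequality with the matrix concentration inequality of Brailovskaya and van Handel \cite{BvH}, as in Section 5, one obtains part (2) of Theorem~\ref{main} with $16$ in place of $8$. Our contribution is the optimal constant and the lower bound which matches it.

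The factor two is gained by looking at two random rows of $A$. We show that, after a slight smoothing, their Stein kernel is close to the identity, whatever the dependence between the rows. This uses the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL,BaKa}. These papers and \cite{L} are preprints. The lower bounds do not depend on them.

Two restrictions should be kept in mind. Our upper bound needs at least a polylogarithmic number of samples. Also, we do not determine the optimal constant when $m$ is comparable to $n$. Some assumption on the shape is necessary in (1), since for tall matrices the Gaussian constant $4$ suffices (Remark~\ref{tall}).

Section 2 collects the known inequalities that we need and studies the nuclear ensemble. In Section 3 we deduce Theorem~\ref{main} from a lower and an upper estimate (Theorems~\ref{lower} and~\ref{upper}), which are proved in Sections 4 and 5. The proof of Theorem~\ref{thin} is in Section 6.

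\section{Log-concave matrices and examples}

\subsection{Three variance inequalities}

Let $Z$ be an isotropic log-concave vector of $\R^d$. Call a function $g:\R^d\to\R$ \emph{admissible} if it is locally Lipschitz and $g(Z)$, $\nabla g(Z)$ are square integrable.

The Kannan--Lov\'asz--Simonovits conjecture was proved by Bizeul, Klartag and Lehec \cite{BKL}, by Song and Zhang, and by Balasubramanian and Kasiviswanathan \cite{BaKa}. It states that there is a universal $\kappa\geqslant1$ such that
\begin{equation}\label{KLS}
\Var g(Z)\leqslant\kappa\,\E|\nabla g(Z)|^2\quad\text{for all admissible }g.
\end{equation}
For a symmetric matrix $Q$, Letwin \cite[Theorem 1.2]{L} proved that
\begin{equation}\label{Let}
\Var\langle QZ,Z\rangle\leqslant8\|Q\|_{\HS}^2 .
\end{equation}
Finally, Barthe and Klartag \cite[Proposition 10]{BK} showed that if $f$ is admissible and $\E\nabla f(Z)=0$, then
\begin{equation}\label{BK}
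\Var f(Z)\leqslant\sum_{\alpha=1}^d\|\partial_\alpha f\|_{H^{-1}}^2 .
\end{equation}
Here $\|h\|_{H^{-1}}$ is the supremum of $\E h(Z)g(Z)$ over admissible $g$ with $\E|\nabla g(Z)|^2\leqslant1$.

We will also use freely that marginals, products and convolutions of log-concave laws are log-concave.

\subsection{The nuclear ensemble}

Let $n\leqslant m$, and let $Y$ be an $n\times m$ random matrix with density proportional to $\exp(-\Tr(yy^t)^{1/2})$. This law is log-concave and invariant under left and right multiplication by orthogonal matrices. Hence $Y$ is centered and its covariance is a multiple of the identity. The nuclear ensemble $L$ is the isotropic multiple of $Y$. Put
$$
W=(YY^t)^{1/2},\qquad D=\frac{n(n+1)}2 .
$$

\begin{prop}\label{nuclear}
We have $\E W=mI_n$ and
\begin{align}
\E\|W-mI_n\|_{\HS}^2&\leqslant Dm\big(1+3\sqrt{n/m}\big),\label{Wvar}\\
\E\|LL^t-I_n\|_{\HS}^2&\leqslant\frac{4D}m\Big(1+\frac2n\Big).\label{Lvar}
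\end{align}
\end{prop}

\begin{proof}
Since $\Tr W$ is a norm of $Y$, it has the Gamma distribution with parameter $nm$. So $\E\Tr W=nm$, and $\E W=mI_n$ by invariance.

The eigenvalues $s_1>\dots>s_n>0$ of $W$ have density proportional to
$$
\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{m-n}e^{-s_i}.
$$
We integrate by parts against the vector field $(s_i^2)_{i\leqslant n}$, a standard device for Schatten classes (see \cite{KMP}). There is no boundary term, because the density vanishes where $s_i=s_j$ and the last component of the field vanishes where $s_n=0$. This gives
$$
\E\sum_is_i^2=(m-n+2)\,\E\sum_is_i+2\,\E\sum_{i<j}\frac{s_i^3-s_j^3}{s_i^2-s_j^2}.
$$
Let $\mathcal V=\E\sum_i(s_i-m)^2=\E\sum_i s_i^2-nm^2$. Using
$$
2\,\frac{a^3-b^3}{a^2-b^2}=\frac32(a+b)+\frac{(a-b)^2}{2(a+b)},
$$
we obtain
$$
\mathcal V=Dm+\frac12\E\sum_{i<j}\frac{(s_i-s_j)^2}{s_i+s_j}
\leqslant Dm+\frac n2\,\E\sum_i|s_i-m|
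\leqslant Dm+\frac{n^{3/2}}2\sqrt{\mathcal V}.
$$
Therefore $\sqrt{\mathcal V}\leqslant\sqrt{Dm}+n^{3/2}/2\leqslant\sqrt{Dm}\,(1+\sqrt{n/m})$, which implies \eqref{Wvar}.

For a unit vector $u$, the vector $\xi=\sqrt m\,L^tu$ is isotropic, log-concave and rotation invariant in $\R^m$. Its density is $h(|x|)$ with $h$ log-concave. By Borell's theorem \cite{Bo}, the function $p\mapsto\Gamma(p)^{-1}\int_0^\infty t^{p-1}h(t)\,dt$ is log-concave. Taking $p=m,\,m+2,\,m+4$, we get
$$
\frac{\E|\xi|^4}{m^2}\leqslant\frac{(m+2)(m+3)}{m(m+1)},\qquad\text{so}\qquad\Var|\xi|^2\leqslant4m+2 .
$$
If $M$ is symmetric and $u$ is uniform on the sphere of $\R^n$, then
\begin{equation}\label{sphere}
\E_u\langle Mu,u\rangle^2=\frac{2\|M\|_{\HS}^2+(\Tr M)^2}{n(n+2)}.
\end{equation}
With $M=LL^t-I_n$ we have $m\langle Mu,u\rangle=|\xi|^2-m$. Hence $\E\|M\|_{\HS}^2\leqslant n(n+2)(2m+1)/m^2$, and \eqref{Lvar} follows.
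\end{proof}

\section{Proof of Theorem~\ref{main}}

We split the theorem into two estimates for a given sample size. The first one holds for every $N$, including $N=1$.

\begin{theo}\label{lower}
For every $\delta\in(0,1)$ there is $C(\delta)$ with the following property. Let $n\geqslant C(\delta)$, $m\geqslant C(\delta)n$ and $N\geqslant1$, and let $L_1,\dots,L_N$ be independent copies of the $n\times m$ nuclear ensemble. Then every estimator $\widehat\Sigma$ based on $\Sigma^{1/2}L_1,\dots,\Sigma^{1/2}L_N$ satisfies
$$
\sup_{\|\Sigma-I_n\|\leqslant1/2}\frac{\E\|\widehat\Sigma-\Sigma\|}{\|\Sigma\|}\geqslant(1-\delta)\sqrt{\frac{8n}{mN}} .
$$
\end{theo}

\begin{theo}\label{upper}
Let $n\geqslant2$, and let $A_1,\dots,A_N$ be independent copies of an $n\times m$ isotropic log-concave matrix. Suppose that
$$
\gamma:=\Big(1+\frac nm\Big)\frac{\log^8(nN)}N\leqslant1 .
$$
Then
$$
\E\Big\|\frac1N\sum_{i=1}^NA_iA_i^t-I_n\Big\|\leqslant\Big(1+C\,\frac{\log^{3/4}n}{n^{1/4}}+C\gamma^{1/6}\Big)\sqrt{\frac{8n}{mN}} .
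$$
\end{theo}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (1) is immediate from Theorem~\ref{lower}. For part (2), note that the empirical mean $\widehat\Sigma=\frac1N\sum_i\Sigma^{1/2}A_iA_i^t\Sigma^{1/2}$ satisfies
\begin{equation}\label{emp}
\|\widehat\Sigma-\Sigma\|\leqslant\|\Sigma\|\,\Big\|\frac1N\sum_{i=1}^NA_iA_i^t-I_n\Big\| .
\end{equation}
Fix $\delta>0$ and take $N=\lceil(8+\delta)n/(m\varepsilon^2)\rceil$. The assumption on $\varepsilon$ gives $(1+n/m)\log^8n=o(N)$. It follows that $\gamma\to0$: if $N\leqslant n^2$ then $\log(nN)\leqslant3\log n$, and if $N>n^2$ then $\gamma\leqslant CN^{-1/2}\log^8N$. By Theorem~\ref{upper}, the expected relative error is at most $\varepsilon$ for large $n$.
\end{proof}

\begin{Rq}
By \eqref{emp}, Theorem~\ref{lower} also bounds $\E\|\frac1N\sum_iL_iL_i^t-I_n\|$ from below by $(1-\delta)\sqrt{8n/(mN)}$.
\end{Rq}

\begin{Rq}
The upper bound also holds with high probability, as in \cite{Y}. Let $F=\|\frac1N\sum_iA_iA_i^t-I_n\|$, seen as a function of the isotropic log-concave vector $\sqrt m\,(A_1,\dots,A_N)$. Almost everywhere $|\nabla F|^2\leqslant4(1+F)/(mN)$, so $\sqrt{1+F}$ is $(mN)^{-1/2}$-Lipschitz. Inequality \eqref{KLS} implies exponential concentration of Lipschitz functions \cite{GM}. Consequently, if $\E F\leqslant\varepsilon\leqslant1$, $N\geqslant n/(m\varepsilon^2)$ and $\delta\in(0,1)$, then $F\leqslant(1+\delta)\varepsilon$ with probability at least $1-Ce^{-c\delta\sqrt n}$.
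\end{Rq}

\section{Proof of Theorem~\ref{lower}}

We put a prior on $\Sigma$ and show that the van Trees inequality (see \cite{GL}) is almost an equality. That inequality only concerns the Hilbert--Schmidt norm. However, near equality forces the posterior law to be close to a Gaussian law on symmetric matrices, and this determines the error in operator norm.

\subsection{Notations}

Let $\mathbb S_n$ be the $D$-dimensional space of symmetric $n\times n$ matrices, with the trace inner product. Let $G$ be a standard Gaussian vector of $\mathbb S_n$. It has the law of $(G_0+G_0^t)/2$, where $G_0$ has independent standard Gaussian entries, so $\E\|G\|\leqslant2\sqrt n$. Assume that $m\geqslant8n$ and set
$$
r=\Big(\frac nm\Big)^{1/3}\leqslant\frac12,\qquad\sigma^2=\frac4{mN},\qquad\beta=r+\frac1n .
$$

Let $\rho=r/(8\sqrt n)$ and $\chi(\theta)=\min\{1,(2-2\|\theta\|/r)_+\}$. We take $\Sigma=I_n+\Theta$, where $\Theta\in\mathbb S_n$ is independent of the $L_i$ and has density
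$$
\pi(\theta)\ \propto\ \chi(\theta)^2\exp\big(-\|\theta\|_{\HS}^2/(2\rho^2)\big).
$$
Thus $\|\Theta\|\leqslant r$. Since $L$ is a known multiple of $Y$, we may regard the observations as $a_i=\Sigma^{1/2}Y_i$. Given $\Theta=\theta$, each of them has density
$$
p_\theta(a)\ \propto\ \det(I_n+\theta)^{-m/2}\exp\Big(-\Tr\big(a^t(I_n+\theta)^{-1}a\big)^{1/2}\Big),
$$
with a constant that does not depend on $\theta$. The posterior density of $\Theta$ is $q(\theta)\propto\pi(\theta)\prod_ip_\theta(a_i)$. Almost surely all the $a_i$ have rank $n$, and then $\sqrt q$ is Lipschitz and compactly supported.

\subsection{Estimating the Fisher information}

\begin{lem}\label{fisher}
We have $J:=\E\|\nabla\log q(\Theta)\|_{\HS}^2\leqslant(1+Cr)\,D/\sigma^2$.
\end{lem}

\begin{proof}
The function $\chi$ is $(2/r)$-Lipschitz. By Markov's inequality, $\E\chi(\rho G)^2\geqslant\mathbb P(\|G\|\leqslant4\sqrt n)\geqslant1/2$. Therefore
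$$
\E\|\nabla\log\pi(\Theta)\|_{\HS}^2\leqslant4\Big(\frac{16}{r^2}+\frac D{\rho^2}\Big)\leqslant\frac{CDn}{r^2}=CrDm .
$$

Next, let $\Sigma=I_n+\theta$, $a=\Sigma^{1/2}Y$ and $b=(aa^t)^{1/2}$. Then $\Tr(a^t\Sigma^{-1}a)^{1/2}=\Tr(b\Sigma^{-1}b)^{1/2}$. The derivative of this expression in the direction $M\in\mathbb S_n$ is
$$
-\tfrac12\Tr\big((b\Sigma^{-1}b)^{-1/2}\,b\Sigma^{-1}M\Sigma^{-1}b\big)=-\tfrac12\Tr\big(W\Sigma^{-1/2}M\Sigma^{-1/2}\big).
$$
Indeed, $Y_0=\Sigma^{-1/2}b$ satisfies $Y_0(Y_0^tY_0)^{-1/2}Y_0^t=(Y_0Y_0^t)^{1/2}=W$. Hence
$$
\nabla_\theta\log p_\theta(a)=\tfrac12\,\Sigma^{-1/2}(W-mI_n)\Sigma^{-1/2}.
$$
Given $\Theta$, these $N$ gradients are independent, and they are centered by Proposition~\ref{nuclear}. Using \eqref{Wvar},
$$
J\leqslant CrDm+\frac{NDm\,(1+3\sqrt{n/m})}{4(1-r)^2}\leqslant(1+Cr)\frac{NDm}4 . \qedhere
$$
\end{proof}

\subsection{Approximating the posterior law}

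Let $\Theta_0=\frac1N\sum_i\Sigma^{1/2}L_iL_i^t\Sigma^{1/2}-I_n$, which is a function of the observations. By independence and \eqref{Lvar},
\begin{equation}\label{risk}
\E\|\Theta-\Theta_0\|_{\HS}^2\leqslant\frac{(1+r)^2}N\,\E\|LL^t-I_n\|_{\HS}^2\leqslant(1+C\beta)D\sigma^2 .
\end{equation}
Integrating by parts in $\theta$, with the observations fixed, we also have
\begin{equation}\label{parts}
\E\langle\nabla\log q(\Theta),\Theta-\Theta_0\rangle=-D .
\end{equation}

\begin{lem}\label{post}
Let $w$ be the quadratic Wasserstein distance between the posterior law and the law of $\Theta_0+\sigma G$, both taken given the observations. Then $\E w^2\leqslant C\beta D\sigma^2$.
\end{lem}

\begin{proof}
Talagrand's transport inequality \cite{T} bounds $w^2$ by $2\sigma^2$ times the relative entropy of $q$ with respect to this Gaussian law. The logarithmic Sobolev inequality \cite{Gr} bounds that entropy by $\sigma^2/2$ times the relative Fisher information. Thus
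$$
w^2\leqslant\sigma^4\int\Big\|\nabla\log q(\theta)+\frac{\theta-\Theta_0}{\sigma^2}\Big\|_{\HS}^2q(\theta)\,d\theta .
$$
Take expectations and expand the square. By \eqref{parts}, Lemma~\ref{fisher} and \eqref{risk},
$$
\E w^2\leqslant\sigma^4J-2D\sigma^2+\E\|\Theta-\Theta_0\|_{\HS}^2\leqslant C\beta D\sigma^2 . \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\|M\|_{(k)}$ be the average of the $k$ largest singular values of $M$. This is a norm, bounded both by $\|M\|$ and by $\|M\|_{\HS}/\sqrt k$. Since $G$ is symmetrically distributed, $\E\|M-\sigma G\|_{(k)}\geqslant\sigma\E\|G\|_{(k)}$ for every fixed $M$. Condition on the observations, couple $\Theta$ optimally with $\Theta_0+\sigma G$, and take $M=\widehat\Sigma-I_n-\Theta_0$. We get
$$
\E\|\widehat\Sigma-\Sigma\|\geqslant\sigma\E\|G\|_{(k)}-\frac{\E w}{\sqrt k}.
$$
By Wigner's theorem, the spectral distribution of $G/\sqrt{2n}$ converges to the semicircle law on $[-1,1]$. So there is $t=t(\delta)\in(0,1)$ such that, with $k=\lceil tn\rceil$, we have $\E\|G\|_{(k)}\geqslant(1-\delta/2)\sqrt{2n}$ for large $n$. With Lemma~\ref{post} and $\|\Sigma\|\leqslant1+r$, this gives
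$$
\E\,\frac{\|\widehat\Sigma-\Sigma\|}{\|\Sigma\|}\geqslant\frac{1-\delta/2-C\sqrt{\beta/t}}{1+r}\,\sigma\sqrt{2n}.
$$
Here $\sigma\sqrt{2n}=\sqrt{8n/(mN)}$, and $r$ and $\beta$ are small when $n$ and $m/n$ are large. The supremum over $\Sigma$ is at least the average under the prior, so the theorem follows.
\end{proof}

\begin{Rq}\label{sharp}
Take $N=1$. By \eqref{parts} and the Cauchy--Schwarz inequality, $D^2\leqslant J\,\E\|\Theta-\Theta_0\|_{\HS}^2$. Lemma~\ref{fisher} and the first inequality in \eqref{risk} then give
$$
\E\|LL^t-I_n\|_{\HS}^2\geqslant(2-Cr)\,n^2/m .
$$
By invariance, $\E(LL^t-I_n)^2$ is a multiple of $I_n$. This proves the last assertion of Theorem~\ref{thin}.
\end{Rq}

\section{Proof of Theorem~\ref{upper}}

We use Theorem~\ref{thin}, to be proved in the next section, and the following inequality of Brailovskaya and van Handel \cite[Section 2.3]{BvH}, which builds on \cite{BBvH}. Its leading term is the norm of the free model of $Z$, written here with Lehner's formula \cite{Le} (see \cite[Lemma 2.4]{BBvH}).

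\begin{theo}\label{bvh}
Let $n\geqslant2$ and $Z=\sum_iZ_i$, where the $Z_i\in\mathbb S_n$ are independent and centered, with $\|Z_i\|\leqslant R$ almost surely. Put $\sigma^2=\|\E Z^2\|$ and $v^2=\sup\{\E(\Tr MZ)^2:\ M\in\mathbb S_n,\ \|M\|_{\HS}=1\}$. Then
\begin{multline*}
\E\|Z\|\leqslant\inf_{T\succ0}\|T^{-1}+\E ZTZ\|\\
+C\big(v^{1/2}\sigma^{1/2}\log^{3/4}n+R^{1/3}\sigma^{2/3}\log^{2/3}n+R\log n\big).
\end{multline*}
\end{theo}

\subsection{Notations}

In this section and the next, we write
$$
X=\sqrt m\,A,\qquad S=XX^t-mI_n,\qquad\Phi(T)=\frac1m\,\E\,STS .
$$
Applying \eqref{Let} to $Q=M\otimes I_m$ gives
\begin{equation}\label{cov}
\E(\Tr MS)^2\leqslant8m\|M\|_{\HS}^2\qquad(M\in\mathbb S_n).
\end{equation}
The choice $M=(xy^t+yx^t)/2$ yields $\E\langle Sx,y\rangle^2\leqslant4m(1+\langle x,y\rangle^2)$ for unit vectors $x,y$. Summing over an orthonormal basis of the range of an orthogonal projection $P$, we obtain
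\begin{equation}\label{crude}
\Phi(P)\preceq4\,(\operatorname{rank}P+1)\,I_n .
\end{equation}

\subsection{Estimating the leading term}

Theorem~\ref{thin} allows a few eigenvalues of $\Phi(I_n)$ to be well above $2n$. The constant $4$ in \eqref{crude} is just small enough for them to have no effect.

\begin{lem}\label{free}
There is $T\succ0$ such that $\|T^{-1}+\Phi(T)\|\leqslant(1+Cn^{-1/4})\sqrt{8n}$.
\end{lem}

\begin{proof}
Let $k=\lceil\sqrt n\,\rceil$, and let $P$ project onto $k$ leading eigenvectors of $\Phi(I_n)$. By Theorem~\ref{thin},
$$
\Tr(P\Phi(I_n))=\frac1m\E\|PS\|_{\HS}^2\leqslant(2+Cn^{-1/4})\,kn .
$$
So the $k$-th largest eigenvalue of $\Phi(I_n)$ is at most $(2+Cn^{-1/4})n$. Together with \eqref{crude}, this gives
$$
\Phi(I_n)\preceq(2+Cn^{-1/4})\,n\,(I_n-P)+4(n+1)P,\qquad\Phi(P)\preceq4(k+1)I_n .
$$
Take $t=n^{1/4}$ and $T=(I_n+tP)/\sqrt{2n}$. Then
$$
\frac{T^{-1}+\Phi(T)}{\sqrt{2n}}\preceq(2+Cn^{-1/4})(I_n-P)+\Big(\frac1{1+t}+2+\frac2n\Big)P+\frac{2t(k+1)}n\,I_n .
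$$
The right-hand side has norm at most $2+Cn^{-1/4}$.
\end{proof}

\subsection{Estimating one summand}

The next lemma is an instance of the passage from a Poincar\'e inequality to matrix concentration \cite{ABY,HT}. The symmetrization argument is that of Huang and Tropp \cite{HT}.

\begin{lem}\label{moment}
For all $n,m\geqslant1$ and every positive odd integer $q\geqslant\log n$,
$$
\big(\E\|S\|^{2q}\big)^{1/2q}\leqslant C\big(q\sqrt{nm}+q^2n\big).
$$
\end{lem}

\begin{proof}
Let $\widetilde S$ be built from an independent copy $\widetilde X$ of $X$. Put $\Delta=S-\widetilde S$ and $a=(\E\Tr\Delta^{2q})^{1/2q}$. By Jensen's inequality, $(\E\|S\|^{2q})^{1/2q}\leqslant a$.

Let $\partial$ be the derivative with respect to one entry of $(X,\widetilde X)$. Working in an eigenbasis of $\Delta$ and using $|x^q-y^q|\leqslant q\max(|x|,|y|)^{q-1}|x-y|$, we find
$$
\|\partial(\Delta^q)\|_{\HS}^2\leqslant2q^2\Tr\big(\Delta^{2q-2}(\partial\Delta)^2\big).
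$$
If $x_b$ is the $b$-th column of $X$, then $\partial_{ib}S=e_ix_b^t+x_be_i^t$. Therefore
$$
\sum_{i,b}(\partial_{ib}S)^2=\Tr(XX^t)I_n+(n+2)XX^t\preceq(2n+2)(m+\|S\|)I_n .
$$
Since $q$ is odd, $\E\Delta^q=0$. Apply \eqref{KLS} to each entry of $\Delta^q$, and then H\"older's inequality:
$$
a^{2q}\leqslant Cq^2n\,\E\big[(2m+\|S\|+\|\widetilde S\|)\Tr\Delta^{2q-2}\big]\leqslant Cq^2n\,(m+a)\,n^{1/q}a^{2q-2}.
$$
As $n^{1/q}\leqslant e$, we get $a^2\leqslant Cq^2n(m+a)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $S_i=m(A_iA_i^t-I_n)$. Let $q$ be the least odd integer with $q\geqslant\log(nN)$, and let $a$ be the bound in Lemma~\ref{moment}. Define
$$
Z_i=S_i\mathbf 1_{\{\|S_i\|\leqslant ea\}}-\E\,S_i\mathbf 1_{\{\|S_i\|\leqslant ea\}},\qquad Z=\sum_{i=1}^NZ_i .
$$
Then $\|Z_i\|\leqslant R:=2ea$ and
$$
\E\Big\|\sum_iS_i-Z\Big\|\leqslant2N\,\E\|S\|\mathbf 1_{\{\|S\|>ea\}}\leqslant2Nae^{1-2q}\leqslant R .
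$$
Truncating and centering do not increase the second moment of a linear functional of $S_i$. Hence $\E ZTZ\preceq mN\Phi(T)$ for $T\succeq0$. Put $\Lambda=\sqrt{8nmN}$. By \eqref{crude} and \eqref{cov}, we have $\sigma\leqslant\Lambda$ and $v\leqslant\Lambda/\sqrt n$. Lemma~\ref{free}, with $T$ divided by $\sqrt{mN}$, bounds the infimum in Theorem~\ref{bvh} by $(1+Cn^{-1/4})\Lambda$. Finally,
$$
\frac{R\log^2n}\Lambda\leqslant Cq^4\sqrt{\frac{1+n/m}N}\leqslant C\sqrt\gamma .
$$
Theorem~\ref{bvh} now gives
$$
\E\Big\|\sum_iS_i\Big\|\leqslant\big(1+Cn^{-1/4}\log^{3/4}n+C\gamma^{1/6}\big)\Lambda ,
$$
and it remains to divide by $mN$.
\end{proof}

\begin{Rq}\label{tall}
Suppose that $m\log^2(2m)=o(n)$. For a unit vector $x$, let $\xi=X^tx$. Then
$$
\E|Sx|^2=\E|X\xi|^2-m^2\leqslant nm+\E\big[\|X^tX-nI_m\|\,|\xi|^2\big]\leqslant(1+o(1))\,nm ,
$$
by Lemma~\ref{moment} applied to $X^t$ and by $\E|\xi|^4\leqslant9m^2$. We may then take $T=I_n/\sqrt n$ in the proof above. So for such tall matrices, part (2) of Theorem~\ref{main} holds with the Gaussian constant $4$ in place of $8$.
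\end{Rq}

\section{Proof of Theorem~\ref{thin}}

The last assertion was proved in Remark~\ref{sharp}. The inequality is a consequence of the following estimate for off-diagonal blocks.

\begin{prop}\label{block}
Let $P_1,P_2$ be orthogonal projections of $\R^n$ with $P_1P_2=0$, of ranks $k,l\geqslant1$. Then
$$
\E\|P_1SP_2\|_{\HS}^2\leqslant\Big(2+\frac C{\sqrt{\min(k,l)}}\Big)klm .
$$
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thin}]
By \eqref{cov}, each diagonal entry satisfies $\E S_{ii}^2\leqslant8m$. If $n\geqslant2$, average Proposition~\ref{block} over the coordinate projections $P_1$ of rank $\lfloor n/2\rfloor$, with $P_2=I_n-P_1$. This gives $\sum_{i\neq j}\E S_{ij}^2\leqslant(2+C/\sqrt n)\,n(n-1)m$. Therefore, for all $n\geqslant 1$,
$$
\E\|S\|_{\HS}^2\leqslant(2+C/\sqrt n)\,n^2m ,
$$
which is the case $P=I_n$.

Now let $k<n$ and write $\|PS\|_{\HS}^2=\|PSP\|_{\HS}^2+\|PS(I_n-P)\|_{\HS}^2$. Apply the previous case to $PA$, seen as a $k\times m$ isotropic log-concave matrix, for the first term. Apply Proposition~\ref{block} for the second. Since $(n-k)/\sqrt{\min(k,n-k)}\leqslant n/\sqrt k$, we obtain $\E\|PS\|_{\HS}^2\leqslant(2+C/\sqrt k)\,knm$.
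\end{proof}

\subsection{Stein kernels}

Let $Z$ be an isotropic log-concave vector of $\R^d$. A \emph{Stein kernel} of $Z$ is a square integrable $d\times d$ matrix $H=H(Z)$ such that
$$
\E\,g(Z)Z=\E\,H\nabla g(Z)\quad\text{for all admissible }g .
$$
Linear functions $g$ show that $\E H=I_d$, so $\E\|H\|_{\HS}^2=d+\E\|H-I_d\|_{\HS}^2$.

In the next lemma, (1) is due to Courtade, Fathi and Pananjady \cite{CFP} and (2) is standard. Combining a Stein kernel with \eqref{BK}, as in (3), is a step in the proofs of \cite{CK,L}.

\begin{lem}\label{stein}
\leavevmode
\begin{enumerate}
\item The vector $Z$ has a Stein kernel with $\E\|H-I_d\|_{\HS}^2\leqslant\kappa d$.
\item If $H$ is a Stein kernel of $Z$ and $\Pi$ is a matrix with orthonormal rows, then $\E[\Pi H\Pi^t\mid\Pi Z]$ is a Stein kernel of $\Pi Z$.
\item If $Z=(Z',Z'')\in\R^m\times\R^m$ has Stein kernel $H$, then
$$\E\langle Z',Z''\rangle^2\leqslant2m+\E\|H-I_{2m}\|_{\HS}^2 .$$
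\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{KLS}, the linear form $\nabla g\mapsto\E Z_\alpha g(Z)$ has norm at most $\sqrt\kappa$ on the subspace of gradients in $L^2$. Its Riesz representative is the row $\alpha$ of $H$. This proves (1). For (2), apply the definition to $g\circ\Pi$.

For (3), the function $f(z',z'')=\langle z',z''\rangle$ has mean zero, and its partial derivatives are the $2m$ coordinates, which are centered. By the Cauchy--Schwarz inequality, $\|z_\alpha\|_{H^{-1}}^2\leqslant\E\sum_\beta H_{\alpha\beta}^2$. Now use \eqref{BK}.
\end{proof}

\subsection{Conditioning on orthogonal marginals}

For independent vectors, the conditional expectations of a centered variable on each of them are orthogonal. After smoothing, orthogonal marginals of a log-concave vector satisfy the resulting Bessel inequality up to a factor that does not depend on their number.

\begin{lem}\label{bessel}
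Let $Z$ be an isotropic log-concave vector, $G$ an independent standard Gaussian vector, and $\delta\in(0,1)$. Let $Z_1,\dots,Z_k$ be the projections of $\sqrt{1-\delta}\,Z+\sqrt\delta\,G$ onto mutually orthogonal subspaces. Then every centered square integrable random vector $T$ satisfies
$$
\sum_{i=1}^k\E\big|\E[T\mid Z_i]\big|^2\leqslant\frac\kappa\delta\,\E|T|^2 .
$$
\end{lem}

\begin{proof}
We first show that for square integrable $f_i(Z_i)$,
\begin{equation}\label{almost}
\Var\sum_if_i(Z_i)\leqslant\frac\kappa\delta\sum_i\E f_i(Z_i)^2 .
\end{equation}
By density we may assume that the $f_i$ are bounded. Let $g_i(Z)$ and $v_i(Z)$ be the conditional mean and variance of $f_i(Z_i)$ given $Z$. Let $G_i$ be the projection of $G$ onto the $i$-th subspace. Differentiating the Gaussian kernel gives
$$
\nabla g_i(Z)=\sqrt{\frac{1-\delta}\delta}\ \E[f_i(Z_i)G_i\mid Z],\qquad\text{so}\qquad|\nabla g_i|^2\leqslant\frac{1-\delta}\delta\,v_i .
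$$
The gradients $\nabla g_i$ are mutually orthogonal, and the $Z_i$ are independent given $Z$. By \eqref{KLS},
$$
\Var\sum_if_i(Z_i)=\sum_i\E v_i+\Var\sum_ig_i(Z)\leqslant\Big(1+\kappa\,\frac{1-\delta}\delta\Big)\sum_i\E v_i .
$$
Since $\kappa\geqslant1$, this implies \eqref{almost}.

It suffices to prove the lemma for real $T$. Take $f_i(Z_i)=\E[T\mid Z_i]$ and $s=\sum_i\E f_i(Z_i)^2$. Then
$$
s=\E\Big[T\sum_if_i(Z_i)\Big]\leqslant(\E T^2)^{1/2}\,(\kappa s/\delta)^{1/2}. \qedhere
$$
\end{proof}

\subsection{Estimating the kernel of two random rows}

\begin{proof}[Proof of Proposition~\ref{block}]
By symmetry we may assume that $k\leqslant l$. Averaging over the $k$-element subsets of an orthonormal basis of the range of $P_2$, we may assume that $l=k$. Passing to a marginal, we may assume that $n=2k$. Let $F_1,F_2$ be the ranges of $P_1,P_2$.

Let $\delta=1/(2\sqrt k)$ and $X'=\sqrt{1-\delta}\,X+\sqrt\delta\,G$, where $G$ is now an $n\times m$ standard Gaussian matrix independent of $X$. Then $X'$ is an isotropic log-concave vector of $\R^n\otimes\R^m$. Let $I+K$ be its Stein kernel from Lemma~\ref{stein}(1), so that
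$$
\E K=0,\qquad\E\|K\|_{\HS}^2\leqslant2\kappa km .
$$
We write $K=(K_{ab})_{a,b\leqslant m}$, where each block $K_{ab}$ is an $n\times n$ matrix. For $x,y\in\R^n$, let $K(x,y)$ be the $m\times m$ matrix with entries $x^tK_{ab}\,y$.

For unit vectors $u\in F_1$ and $v\in F_2$, put
$$
Z_{u,v}=(X'^tu,X'^tv)\in\R^{2m},\qquad K_{u,v}=\begin{pmatrix}K(u,u)&K(u,v)\\K(v,u)&K(v,v)\end{pmatrix}.
$$
By Lemma~\ref{stein}(2), the matrix $I_{2m}+\E[K_{u,v}\mid Z_{u,v}]$ is a Stein kernel of $Z_{u,v}$. Also $\E[\langle X'^tu,X'^tv\rangle\mid X]=(1-\delta)\langle Su,v\rangle$, because $u\perp v$. Jensen's inequality and Lemma~\ref{stein}(3) give
\begin{equation}\label{pair}
(1-\delta)^2\,\E\langle Su,v\rangle^2\leqslant2m+\E\big\|\E[K_{u,v}\mid Z_{u,v}]\big\|_{\HS}^2 .
\end{equation}

We now let $u$ and $v$ be independent and uniform on the unit spheres of $F_1$ and $F_2$, and write $\E_{u,v}$ for the average over them. We split $K_{u,v}$ into its average $T=\E_{u,v}K_{u,v}$ and a fluctuation.

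The matrix $T$ is block diagonal, and its two blocks have entries $\frac1k\Tr(P_jK_{ab})$ for $j=1,2$. Thus $\E T=0$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{T}
\E\|T\|_{\HS}^2\leqslant\frac1k\,\E\|K\|_{\HS}^2\leqslant2\kappa m .
\end{equation}
For any $k\times k$ matrix $M$, we have $\E_{u,v}(u^tMv)^2=\|M\|_{\HS}^2/k^2$. Moreover, \eqref{sphere} applied to the symmetric part of $M$ gives $\Var_u(u^tMu)\leqslant2\|M\|_{\HS}^2/k^2$. Applying these two facts to the four $k\times k$ blocks of each $K_{ab}$, we get
\begin{equation}\label{fluct}
\E_{u,v}\E\|K_{u,v}-T\|_{\HS}^2\leqslant\frac2{k^2}\,\E\|K\|_{\HS}^2\leqslant\frac{4\kappa m}k .
\end{equation}

The bound \eqref{T} is not small enough by itself. However, $T$ is the same matrix for all pairs $(u,v)$, so a typical pair of rows reveals little about it. Let $(u_i)_{i\leqslant k}$ and $(v_i)_{i\leqslant k}$ be orthonormal bases of $F_1$ and $F_2$. The vectors $Z_{u_i,v_i}$ are the projections of $X'$ onto $k$ mutually orthogonal subspaces. By Lemma~\ref{bessel} and \eqref{T},
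$$
\sum_{i=1}^k\E\big\|\E[T\mid Z_{u_i,v_i}]\big\|_{\HS}^2\leqslant\frac{2\kappa^2m}\delta .
$$
If the two bases are chosen independently and uniformly at random, each pair $(u_i,v_i)$ has the law of $(u,v)$. Hence
\begin{equation}\label{hidden}
\E_{u,v}\E\big\|\E[T\mid Z_{u,v}]\big\|_{\HS}^2\leqslant\frac{2\kappa^2m}{\delta k}.
\end{equation}

Finally, average \eqref{pair} over $(u,v)$ and use \eqref{fluct} and \eqref{hidden}:
$$
(1-\delta)^2\,\frac{\E\|P_1SP_2\|_{\HS}^2}{k^2}\leqslant2m+\frac{8\kappa m}k+\frac{4\kappa^2m}{\delta k}.
$$
The proposition follows from the choice $\delta=1/(2\sqrt k)$.
\end{proof}

\end{document}
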